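# SHARP AND DIMENSION-FREE WASSERSTEIN STABILITY OF SOLUTIONS TO STOCHASTIC INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Data-consistent inversion recovers a probability measure on model parameters from a measure observed on quantities of interest (QoI). Existing Wasserstein bounds for this solution assume regularity of the inverse of the QoI map or of its conditional measures, which can fail for a quadratic in one variable. This work removes that assumption. For every subanalytic model on a bounded domain, whatever its singularities, the solution is Hölder continuous with exponent 1/2 on bounded, predictable observed densities. For polynomial maps of independent Gaussian or uniform parameters, every exponent below 1/2 holds with a constant independent of the number of parameters and of the coefficients. Both statements are sharp. The dimension-free result extends to neural networks and Galerkin models with arbitrarily many inputs, but fails for maps that are merely smooth. We also bound the effect of simultaneous errors in the map and the measures, and show that a tuning-free estimator converges at a rate determined by the data dimension.

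**KEY WORDS:** *uncertainty quantification, inverse problem, data consistent, disintegration, Wasserstein distance, integral probability metrics, polynomial chaos*

## 1. INTRODUCTION

Many inverse problems in uncertainty quantification concern a population of systems. Each member has its own parameters, a model maps them to quantities of interest (QoI), and only the distribution of the QoI is observed. Data-consistent inversion (DCI) solves such problems by updating an initial measure on the parameters [3,4]. It keeps the conditional measures on the level sets of the QoI map and redistributes mass among those sets to match the observations. In applications, measures are replaced by samples and maps by surrogates. These errors are small in weak metrics, such as the Wasserstein distance $W_1$, but need not be small in total variation. We ask how much they can change the solution, and whether the answer deteriorates as the number of parameters grows.

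The difficulty differs from that of Bayesian inversion, where observational noise smooths the likelihood and makes the posterior locally Lipschitz in the data [20]. DCI conditions on exact values of the QoI. Level sets can split, collapse or leave the domain, and the conditional measures can then jump.

Stability in total variation was established in [4], and approximate maps were studied in [6]. Butler, Spence, Wildey and Yen [5] treated $f$-divergences, $L^p$ metrics and integral probability metrics (IPM). They also observed that a small data dimension can offset a large parameter dimension. Their IPM theorems either assume that conditional expectation is a bounded operator between the test classes, or use only test functions that factor through the QoI map. Li, Oprea, Wang and Yang [16] obtained Wasserstein bounds for maps with a Hölder inverse and for solution sets of linear maps. Prasadan, Estep and Bingham [18] proved weak continuity of the solution operator for a class of distributions. Conditions for Lipschitz continuity of probability kernels are given in [11], but that property fails in the elementary example of Section 6.1.

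We prove, for bounded observed densities satisfying the usual predictability assumption, that

$$W_1(\mathbb P^A_{\rm up},\mathbb P^B_{\rm up})\le C\,W_1(\mathbb P^A_{\rm obs},\mathbb P^B_{\rm obs})^{\gamma}.\tag{1}$$

No rank or nondegeneracy condition is imposed. For subanalytic models on bounded domains, $\gamma=1/2$. For maps $\mathbb R^n\to\mathbb R^d$ of degree $k$ in independent Gaussian or uniform parameters, (1) holds with $C$ independent of $n$ and of the coefficients for every $\gamma<1/2$, and in general for no larger $\gamma$. The exponent does not depend on $k$. By comparison, the dimension-free regularity of the predicted density proved by Kosov and Zhukova [14], for general log-concave measures, has order $1/(d(k-1)+1)$ and requires quantitative nondegeneracy.

The proofs use the tameness of subanalytic integrals [8,9] and the counting methods of [21]. The dimension-free theorem also builds on Kane's decomposition of Gaussian polynomials [13], developed further in [10]. We extend that decomposition to uniform variables and combine it with a new estimate for weighted integrals over level sets.

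Section 2 recalls DCI and defines a notion of regularity on average. Section 3 establishes it for the two classes of models. Section 4 derives stability, and Section 5 derives convergence from samples. Section 6 shows that the results are sharp, and Section 7 concludes. Proofs are in the appendices.

## 2. DATA-CONSISTENT INVERSION

A *model* consists of an initial probability measure $\mathbb P_{\rm init}$, with density $\pi_{\rm init}$ on $\Lambda\subset\mathbb R^n$, and a measurable map $Q:\Lambda\to\mathbb R^d$. The predicted measure $\mathbb P_{\rm pred}$ is the push-forward of $\mathbb P_{\rm init}$ by $Q$. As in [5], it is assumed to have a density $\pi_{\rm pred}$. We write $\mathbb P(f)=\int f\,d\mathbb P$.

### 2.1 Solutions by Disintegration

Let $\mathbb P_q$ be $\mathbb P_{\rm init}$ conditioned on $Q=q$. For $J\subset\mathbb R^d$ put $p_J=\mathbb P_{\rm pred}(J)$. If $p_J>0$, let $\mathbb P_J$ be $\mathbb P_{\rm init}$ conditioned on $Q\in J$.

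**Definition 2.1.** For an observed measure $\mathbb P_{\rm obs}\ll\mathbb P_{\rm pred}$, the updated measure and its density are

$$\mathbb P_{\rm up}=\int\mathbb P_q\,\mathbb P_{\rm obs}(dq),\qquad \pi_{\rm up}(\lambda)=\pi_{\rm init}(\lambda)\frac{\pi_{\rm obs}(Q(\lambda))}{\pi_{\rm pred}(Q(\lambda))}.\tag{2}$$

**Assumption 1.** Each observed density vanishes outside $\mathcal D_0=[0,1)^d$ and satisfies $\pi_{\rm obs}\le M\min(1,\pi_{\rm pred})$ almost everywhere.

This is the predictability assumption of [4,5], together with a bound on the observed density and on its support. The unit cube only fixes the units. The observed density need not be continuous, and the predicted density may vanish or be unbounded.

### 2.2 Weak Metrics and Regularity on Average

**Definition 2.2.** Let $\mathcal F$ be the class of 1-Lipschitz functions with values in $[0,1]$, and set

$$d_{\mathcal W}(\mathbb P^A,\mathbb P^B)=\sup_{f\in\mathcal F}|\mathbb P^A(f)-\mathbb P^B(f)|.$$

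For an integer $s\ge1$, let $d_s$ be the IPM whose test functions have all partial derivatives of orders $0,\dots,s$ bounded by one.

By duality, $d_{\mathcal W}$ is the transport distance for the cost $\min(1,|x-y|)$. Thus $d_{\mathcal W}\le W_1$, and $d_1\le2\sqrt d\,d_{\mathcal W}$ on $\mathbb R^d$. Distances are Euclidean and are not normalized by the dimension.

A *grid of width $h$* is any translate of the standard partition of $\mathbb R^d$ into half-open cubes of side $h$. Halving a grid of width $2h$ gives a grid of width $h$, in which each cell $J$ has a parent $J^+$.

**Definition 2.3.** A cell $J$ of width $h$ is *heavy* if it meets $\mathcal D_0$ and $p_J\ge h^{2d}$. Let

$$V_h=\sup\sum_{J\text{ heavy}}h^d\,d_{\mathcal W}(\mathbb P_J,\mathbb P_{J^+}),$$

where the supremum is over parent grids. For $0<\alpha\le1$ and $K\ge1$, the model is *$\alpha$-regular with constant $K$* if $V_h\le Kh^\alpha$ for all $0<h\le1$.

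Jumps of the conditional measures across a hypersurface are compatible with this definition, even for $\alpha=1$.

## 3. REGULARITY OF CONDITIONAL MEASURES

### 3.1 Subanalytic Models

Throughout, *subanalytic* means globally subanalytic [12]. The class contains all semialgebraic maps and the restriction to a compact box of any map analytic near that box. It is closed under composition and under definition by finitely many subanalytic cases. A family is subanalytic if it is jointly subanalytic in its arguments and in finitely many real parameters.

**Theorem 1** (Regularity of Subanalytic Models). *Suppose that $\Lambda$ and $\pi_{\rm init}$ are bounded, and that $Q$ and $\pi_{\rm init}$ are subanalytic. Then the model is 1-regular. A single constant $K$ serves every member of a subanalytic family of such models supported in a fixed ball.*

*Proof.* See APPENDIX A.2. □

### 3.2 Models with Many Parameters

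The constant in Theorem 1 may grow with $n$. The main result removes this dependence.

**Theorem 2** (Dimension-Free Regularity). *Let the coordinates of $\lambda$ be independent under $\mathbb P_{\rm init}$, each standard Gaussian or uniform on $[-1,1]$. Let $P:\mathbb R^n\to\mathbb R^r$ be a polynomial map of degree at most $k$, and let $0<\alpha<1$.*

1. *If $Q=P$, the model is $\alpha$-regular with $K=K(k,d,\alpha)$.*
2. *If $Q=G\circ P$, where $G:\mathbb R^r\to\mathbb R^d$ is continuous and subanalytic and $\|P\|_{L^2(\mathbb P_{\rm init})}\le\rho$, the model is $\alpha$-regular with $K=K(G,k,\rho,\alpha)$.*

*Proof.* See APPENDIX C.3. □

Part 1 covers every Hermite or Legendre chaos expansion of a given order, with no sparsity or decay condition. Part 2 covers ReLU networks with any number of inputs, provided the rows and biases of the first layer are bounded in norm and the later layers are fixed. It also covers Galerkin solutions, in a fixed basis, of uniformly elliptic diffusion equations with coefficients affine in any number of uniform parameters. There $P$ is the stiffness matrix, and $G$ projects onto the convex set of symmetric matrices obeying the ellipticity bounds and then solves the linear system.

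The proof works one scale at a time. At scale $h$, we write $P$, up to a tiny error, as a polynomial in a bounded number $m$ of nondegenerate features. Their law is close to a density whose logarithm is $L$-Lipschitz, with $L$ a small power of $1/h$. We then bound $V_h$ by nearly $Lh$. The bound must be linear in $L$: localizing the density would cost $L^m$, and $m$ grows as the power of $1/h$ is reduced.

## 4. STABILITY USING INTEGRAL PROBABILITY METRICS

In Theorems 3–5, the model is $\alpha$-regular with constant $K$, and $C$ depends only on $d$, $\alpha$ and, where it appears, $s$.

### 4.1 Approximate Predictions

Formula (2) is discontinuous under weak perturbations of $\pi_{\rm pred}$, as Section 6.2 shows. Binning, which is used for DCI in [2,3], restores stability.

**Definition 4.1.** Let $\widetilde\Pi$ be a probability measure on $\mathbb R^n\times\mathbb R^d$ and $\widetilde{\mathbb P}_{\rm obs}$ one on $\mathbb R^d$. Let $\widetilde{\mathbb P}_J$ be the law of $\lambda$ given $q\in J$ under $\widetilde\Pi$, or the first marginal if this event is null. The *binned update of width $h$* is the average of $\sum_J\widetilde{\mathbb P}_{\rm obs}(J)\widetilde{\mathbb P}_J$ over a uniformly translated grid of width $h$.

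**Theorem 3** (Predicted and Joint Stability). *Let $\Pi$ be the law of $(\lambda,Q(\lambda))$ under $\mathbb P_{\rm init}$, and let $\mathbb P_{\rm obs}$ satisfy Assumption 1. Let $\widetilde\Pi$ and $\widetilde{\mathbb P}_{\rm obs}$ be any probability measures with*

$$d_{\mathcal W}(\widetilde\Pi,\Pi)+d_{\mathcal W}(\widetilde{\mathbb P}_{\rm obs},\mathbb P_{\rm obs})\le\epsilon,\qquad 0<\epsilon\le1.$$

*Then their binned update of width $\epsilon^{1/(1+\alpha)}$ satisfies*

$$d_{\mathcal W}(\widetilde{\mathbb P}_{\rm up},\mathbb P_{\rm up})\le CMK\epsilon^{\alpha/(1+\alpha)}.$$

*Proof.* See APPENDIX D.2. □

The approximations may be discrete and need not satisfy Assumption 1. The measure $\widetilde\Pi$ accounts for errors in the initial measure and in the map. For instance, any measurable surrogate $\widetilde Q$ contributes at most $\|\widetilde Q-Q\|_{L^1(\mathbb P_{\rm init})}$ to $\epsilon$.

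### 4.2 Approximate Observations

**Theorem 4** (Observed Stability). *If $\mathbb P^A_{\rm obs}$ and $\mathbb P^B_{\rm obs}$ satisfy Assumption 1, their exact updates satisfy, for every integer $s\ge1$,*

$$d_{\mathcal W}(\mathbb P^A_{\rm up},\mathbb P^B_{\rm up})\le CMK\,d_s(\mathbb P^A_{\rm obs},\mathbb P^B_{\rm obs})^{\alpha/(\alpha+s)}.$$

*Proof.* See APPENDIX D.3. □

**Corollary 1.** *Under Assumption 1, inequality (1) holds with $\gamma=1/2$ for the models of Theorem 1. For the models of Theorem 2 it holds for every $0<\gamma<1/2$, with a constant depending only on $(M,k,d,\gamma)$ in part 1 and on $(M,G,k,\rho,\gamma)$ in part 2.*

*Proof.* Take $s=1$. On a bounded domain, $W_1\le\max(1,\operatorname{diam}\Lambda)\,d_{\mathcal W}$. In Theorem 2, $\mathbb P_{\rm init}$ is a 1-Lipschitz image of a standard Gaussian measure, and $\mathbb P_{\rm up}\le M\mathbb P_{\rm init}$. Truncating a centered 1-Lipschitz function at $\pm t$, with $t\ge1$, and using Gaussian concentration gives $W_1\le2t\,d_{\mathcal W}+4Me^{-t^2/2}$ for the two updates. Choose $t^2=2\log(e/d_{\mathcal W})$ and $\alpha$ close to one. □

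## 5. CONVERGENCE OF UPDATED MEASURES FROM FINITE SAMPLES

Suppose that we have $N$ model runs $(\lambda^{(i)},Q(\lambda^{(i)}))$, with $\lambda^{(i)}\sim\mathbb P_{\rm init}$, and $N'$ observations $y_l\sim\mathbb P_{\rm obs}$, all independent. A *dyadic cell* is $\mathbb R^d$, $\mathcal D_0$, or a cube obtained from $\mathcal D_0$ by repeated halving.

**Definition 5.1.** Let $J(y)$ be the smallest dyadic cell containing $y$ and at least one simulated output, and let $c(y)$ be the number of outputs in it. Put $w_i(y)=1/c(y)$ if $Q(\lambda^{(i)})\in J(y)$, and $w_i(y)=0$ otherwise. The *matched update* is

$$\widehat{\mathbb P}_{\rm up}=\frac1{N'}\sum_{l=1}^{N'}\sum_{i=1}^Nw_i(y_l)\,\delta_{\lambda^{(i)}}.$$

It requires no density estimate, no bandwidth and no knowledge of $\alpha$.

**Theorem 5** (Rate of Convergence from Samples). *Let Assumption 1 hold, and let $\Phi$ map $\mathbb R^n$ into a Hilbert space with $\|\Phi(\lambda)-\Phi(\lambda')\|\le\min(1,|\lambda-\lambda'|)$. Then*

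$$\Big(\mathbb E\big\|\widehat{\mathbb P}_{\rm up}(\Phi)-\mathbb P_{\rm up}(\Phi)\big\|^2\Big)^{1/2}\le (N')^{-1/2}+CMK\big(N^{-1/2}+N^{-\alpha/d}\big).$$

*Proof.* See APPENDIX D.4. □

The theorem controls individual expectations and the maximum mean discrepancy for Gaussian kernels. It gives the Monte Carlo rate for the models of Theorem 1 when $d\le2$. For the models of Theorem 2 with one QoI, it gives that rate uniformly in $n$. A matching bias of order $N^{-1/d}$ is known when the conditional expectation is Lipschitz and the sampling density is bounded below [1,17]. Neither condition is needed here.

## 6. EXAMPLES

### 6.1 Sharpness of the Exponents

Let $\lambda$ be uniform on $[-1,1]$ and $Q=(\lambda+\frac12)^2$. Then $\pi_{\rm pred}\ge\frac14$ on $(0,1)$. For $f=(1+\lambda)/2$,

$$\mathbb P_q(f)=\tfrac14\quad(q<\tfrac14),\qquad \mathbb P_q(f)=\tfrac14+\tfrac12\sqrt q\quad(q>\tfrac14).$$

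Thus conditional expectation maps a Lipschitz function to a discontinuous one.

Choose $\zeta\in C_c^\infty(-1,1)$ with $|\zeta^{(s)}|\le1$ and $\zeta^{(s-1)}(0)\ne0$. On $[0,1)$ set $\pi^A_{\rm obs}=1$ and $\pi^B_{\rm obs}=1+\zeta^{(s)}((q-\frac14)/t)$. Assumption 1 holds with $M=8$. As $t\to0$, the observed measures are $O(t^{s+1})$ apart in $d_s$, while the updated means of $f$ differ by $t|\zeta^{(s-1)}(0)|/4+O(t^2)$. So the exponent $1/(1+s)$ given by Theorems 1 and 4 is optimal.

The endpoint $\gamma=1/2$ cannot hold uniformly in Theorem 2, part 1. Let $\lambda$ be standard Gaussian in $\mathbb R^2$, let $T$ be a large multiple of $2\pi$, and put $c=e^{-16T^2}$ and $Q=\frac12+\lambda_1^2-c\lambda_2$. At $q=\frac12-ct$, with $T\le t\le2T$,

$$\pi_{\rm pred}(q)=\frac1{2\pi\sqrt c}\int e^{-cy^2/2-(t+y^2)^2/2}\,dy\ge1.$$

Under $\mathbb P_q$ we have $\lambda_2=t+y^2$, where $y$ has density proportional to the integrand. Hence $\mathbb P_q(\sin\lambda_2)=\sin t+O(1/T)$. Let $\pi^A_{\rm obs}$ be uniform on the union of this $q$-interval and $[\frac34,1)$, and obtain $\pi^B_{\rm obs}$ by adding $\sin t$ on the former. Assumption 1 holds with $M$ independent of $T$. The observed measures are $O(c^2T)$ apart in $W_1$, and the updates are at least $cT/3$ apart. With $\gamma=1/2$, the constant in (1) must therefore grow at least like $\sqrt T$.

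### 6.2 The Roles of the Density Bound and of Binning

Predictability alone gives no universal exponent. Let $Q=\lambda^k$, with $k$ odd and $\lambda$ uniform on $[-1,1]$. Take as updates the uniform measure on $[0,1]$ and the measure obtained by translating its part on $[0,t]$ to $[t,2t]$. Both satisfy $\pi_{\rm obs}\le4\pi_{\rm pred}$. They are $t^2$ apart, while their push-forwards are $O(t^{k+1})$ apart.

Next let $Q$ be the identity on $[0,1]$, with all exact densities equal to one. The approximate predicted densities $1+\frac12\sin(4\pi jq)\mathbf 1_{\{q<1/2\}}$ converge weakly to one. Their updates (2) converge weakly to the density equal to $2/\sqrt3$ on $[0,\frac12]$ and to $1$ elsewhere, which is incorrect even after normalization. Conditional expectation is the identity here. Thus, for the Dudley metric, the convergence for predicted densities asserted in [5, Remark 13] needs a further hypothesis.

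### 6.3 Smoothness Does Not Give Dimension-Free Stability

This example follows Whitney's idea of encoding digits in critical values. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $\lambda$ uniform on $[-1,1]^{n+1}$, put

$$Q(\lambda)=\sum_{j=1}^n2^{-j}\theta(20j^2\lambda_j)+2^{-n-1}(1+\lambda_{n+1}).$$

The derivatives of each order are bounded independently of $n$. The event $E=\{|\lambda_j|\ge1/(20j^2)\text{ for all }j\le n\}$ has probability above $0.9$. Given $E$, the output is uniform on $[0,1]$ and its $n$th binary digit is $\mathbf 1_{\{\lambda_n>0\}}$.

Let the two observed measures be uniform on the sets where this digit is $0$ and $1$, respectively. They satisfy Assumption 1 with $M=3$ and are at most $2^{-n}$ apart. Each update gives $E^c$ mass below $1/4$. The updated means of $\max(\lambda_n,0)$ are therefore at most $1/4$ and at least $3/8$, respectively. No modulus of continuity holds uniformly in $n$.

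## 7. CONCLUSIONS

Singularities of a subanalytic QoI map cost at most a square root in the Wasserstein stability of DCI, and this cost is attained. For models built from boundedly many polynomial features of Gaussian or uniform parameters, every smaller exponent holds uniformly in the number of parameters. This confirms, for these models, the expectation in [5] that the data dimension governs the difficulty of the problem. The constants are not explicit and may grow very quickly with the degree. We have not determined whether the term $N^{-\alpha/d}$ in Theorem 5 can be improved.

## APPENDIX A. PROOFS OF SUBANALYTIC REGULARITY RESULTS

A set or function is *definable* if it is described by a first-order formula involving subanalytic functions and the exponential. We use three known facts.

- **(O1)** The boundary of a definable set is Lebesgue null. The number of connected components is bounded in a definable family. A definable family of nonempty sets has a definable selection [12].
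- **(O2)** If $F(x,y)$ is subanalytic and integrable in $y$ for each $x$, then $\int F(x,y)\,dy$ is definable ([9]; [8, Theorem 1.3]).
- **(O3)** A positive subanalytic function of $t>0$ exceeds some power of $t$ near zero [12].

### APPENDIX A.1 Oscillation of Definable Functions

Put $\mathcal D_1=[-1,2]^d$. For $0<h\le1$, let $\operatorname{osc}_hu(q)$ be the oscillation of $u$ on $\{q':|q'-q|_\infty\le4h\}$. The first lemma is a standard Vitushkin-type estimate [21].

**Lemma A.1.** *If $u:\mathbb R^d\to[0,1]$ ranges over a definable family, then $\int_{\mathcal D_1}\operatorname{osc}_hu\le Ch$, with $C$ depending only on the family.*

*Proof.* Let $Y_t$ be the boundary of $\{u>t\}$. Since cubes are connected,

$$\operatorname{osc}_hu(q)\le\int_0^1\mathbf 1\{\operatorname{dist}_\infty(q,Y_t)\le4h\}\,dt.$$

It suffices to cover $Y_t\cap[-5,6]^d$ by $O(h^{1-d})$ cubes of side $h$. Choose a grid with no vertex in the null set $Y_t$. If a closed cell meets $Y_t$, take a face of least dimension $i\ge1$ that does. The relative interior of that face contains a whole component of the intersection of $Y_t$ with the $i$-plane of the face. There are $O(h^{i-d})$ relevant planes, each with boundedly many components by (O1). Each face belongs to at most $2^d$ cells, so the count follows. □

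The next lemma moves a supremum inside the integral. Selecting the worst point in each fiber is in the spirit of [15].

**Lemma A.2.** *Let $u:\mathbb R^d\times[-1,2]^m\to[0,1]$ range over a definable family of functions that are 1-Lipschitz in the second argument. Then*

$$\omega(q)=\sup_z\ \sup_{|q'-q|_\infty\le4h}|u(q',z)-u(q,z)|$$

*satisfies $\int_{\mathcal D_1}\omega\le Ch$, with $C$ depending only on the family.*

*Proof.* Select $z(q)$, definably in $q$, $h$ and the parameters, at which the inner supremum is at least $\omega(q)/2$. Put $v(q)=u(q,z(q))$. Then

$$|u(q',z(q))-u(q,z(q))|\le|z(q)-z(q')|+|v(q')-v(q)|.$$

Hence $\omega\le2\operatorname{osc}_hz+2\operatorname{osc}_hv$. Apply Lemma A.1 to $v$ and to the rescaled coordinates of $z$. □

### APPENDIX A.2 Proof of Theorem 1: Regularity of Subanalytic Models

Let $\varrho_{q,h}=\pi_{\rm init}\mathbf 1\{Q\in q+[0,h)^d\}$, extended by zero. We couple these densities through their Knothe–Rosenblatt maps $T(q,h,u)$, $u\in(0,1)^n$. Recursively, $T_i$ is the $u_i$-quantile of

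$$t\mapsto\frac{\int_{\{\lambda_i\le t\}}\varrho_{q,h}(T_1,\dots,T_{i-1},\lambda_i,\dots,\lambda_n)\,d\lambda_i\cdots d\lambda_n}{\int\varrho_{q,h}(T_1,\dots,T_{i-1},\lambda_i,\dots,\lambda_n)\,d\lambda_i\cdots d\lambda_n},$$

and $T_i=0$ if the denominator vanishes. The map $T$ is bounded. By (O2), it is definable jointly in $q,h,u$ and the parameters of the family. If a cell $J$ of positive mass has lower corner $q_J$, then $T(q_J,h,\cdot)$ pushes Lebesgue measure to $\mathbb P_J$.

The measure $\mathbb P_{J^+}$ is a convex combination of the $\mathbb P_{J'}$ over the children $J'$ of $J^+$. So, for every $q\in J$,

$$d_{\mathcal W}(\mathbb P_J,\mathbb P_{J^+})\le\int_{(0,1)^n}\operatorname{osc}_h[T(\cdot,h,u)](q)\,du.$$

Integrate over $q\in J$ and sum over the heavy cells, which lie in $\mathcal D_1$. Lemma A.1, with $(h,u)$ among the parameters, gives $V_h\le Ch$. □

## APPENDIX B. DECOMPOSITION OF POLYNOMIALS IN GAUSSIAN AND UNIFORM VARIABLES

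### APPENDIX B.1 Conventions and Cited Estimates

In Appendices B and C, all objects, including $n$, depend on the index of a sequence along which $h\to0$. The word *bounded* and the symbols $O(\cdot)$ and $\asymp$ are uniform in that index, and we pass to subsequences freely. A quantity is *moderate* if its norm is $O(h^{-N})$ for some fixed $N$. An event is *substantial* if its probability is at least $h^N$ for some fixed $N$. It is *negligible* if its probability is $O(h^N)$ for every $N$.

Let $X\sim\mathbb P_{\rm init}$ be as in Theorem 2. We write $\|\cdot\|$ for the $L^2$ norm, in which polynomials and their errors are measured, and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. Let $\mathcal H_j$ be spanned by the products of Hermite and Legendre polynomials of total degree $j$, and let $p^{[j]}$ be the orthogonal projection of $p$ onto $\mathcal H_j$.

Put $(v_i,\kappa_i)=(1,1)$ for Gaussian coordinates and $(v_i,\kappa_i)=(1-x_i^2,2)$ for uniform ones. Given a set $I$ of uniform coordinates, define

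$$Dp=(\sqrt{v_i}\,\partial_ip)_{i\notin I},\qquad\mathcal L=\sum_{i\notin I}(v_i\partial_i^2-\kappa_ix_i\partial_i).$$

Then $\mathbb E[Du\cdot Dp]=-\mathbb E[u\mathcal Lp]$. For polynomials of degree at most $j$, the following hold with constants independent of $n$.

- **(P1)** Any two $L^\beta$ norms with $1\le\beta<\infty$ are comparable, and $\Pr(|p|<t\|p\|)\le Ct^{1/j}$. This holds for all log-concave measures [7].
- **(P2)** $\|\mathcal Lp\|$, $\|Dp\|$ and $\|\partial_ip\|$ are $O(\|p\|)$.
- **(P3)** $\|p^{[j]}\|\asymp|\nabla^jp|$.

The last two follow by expansion in the product basis, whose elements are eigenfunctions of $\mathcal L$. We also use two published results.

**(K)** [13, Proposition 11, with $c=1/2$]. Let $p$ have degree $j$ in standard Gaussian variables, with $\|p\|\le1$ and $\Pr(|\nabla p|<\epsilon)>\epsilon^N$. There are $C=C(j,N)$ and at most $C$ pairs of polynomials $a_i,b_i$ of degrees less than $j$ such that

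$$\deg a_i+\deg b_i=j,\qquad\|a_i\|\|b_i\|\le C\epsilon^{-1/2},\qquad\Big\|\Big(p-\sum a_ib_i\Big)^{[j]}\Big\|\le C\epsilon^{1/2}.$$

**(RV)** [19]. Let $\xi$ have independent coordinates with $\sup_x\Pr(|\xi_i-x|\le\sigma)\le b$. If $A\ne0$ and $|A|^2\ge R\|A\|_{\rm op}^2$ for a positive integer $R$, then $\Pr(|A\xi|\le\sigma|A|)\le(Cb)^{R/2}$, with $C$ absolute.

### APPENDIX B.2 Polynomials with Small Gradients

**Lemma B.1.** *Fix $c>0$ and a positive integer $N$. Let $\xi$ have independent coordinates with $\sup_x\Pr(|\xi_i-x|\le\sigma)\le h^c$, where $0<\sigma\le1$. Let $T$ be a matrix with $|T|\le h^{-N}$, and let $t\ge h^N$. Suppose that, with probability at least $h^N$, the vector $T\xi$ lies within $t$ of a vector with at most $N$ nonzero entries. Then, for standard Gaussian $Y$ and small $h$,*

$$\Pr(|TY|\le Ct/\sigma)\ge h^{N'}.$$

*Here $C$, $N'$ and the threshold for $h$ depend only on $c$ and $N$.*

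*Proof.* Let $\operatorname{tail}_R$ denote the Hilbert–Schmidt distance to the matrices of rank at most $R$. Suppose that a group of rows $T'$ has $\operatorname{tail}_R(T')\ge t/\sigma$. Capping its singular values at $t/(\sigma\sqrt R)$ gives a matrix $A$ with $|A\xi|\le|T'\xi|$ and $|A|\ge t/\sigma\ge\sqrt R\|A\|_{\rm op}$. By (RV), a suitable $R=R(c,N)$ gives $\Pr(|T'\xi|\le t)<h^N/(N+1)$.

Go through the rows of $T$, closing a group as soon as its $\operatorname{tail}_R$ reaches $t/\sigma$. At most $N$ groups are closed. Otherwise every $N$-sparse vector vanishes on one of the first $N+1$ groups, and a union bound contradicts the hypothesis. Every group, including the unfinished one, has $\operatorname{tail}_{R+1}<t/\sigma$. Thus $\operatorname{tail}_{R'}(T)\le\sqrt{N+1}\,t/\sigma$ for $R'=(N+1)(R+1)$.

Split the singular value decomposition as $T=T_1+T_2$, where $T_1$ contains the $R'$ largest singular values. The vectors $T_1Y$ and $T_2Y$ are independent. The first has norm at most $t$ with probability at least a constant times $h^{2NR'}$. The second has norm at most $2|T_2|$ with probability at least $3/4$. □

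For $j\ge2$, let $\mathcal A_j$ consist of sums of boundedly many products $ab$ of moderate polynomials with $\deg a,\deg b<j$ and $\deg a+\deg b\le j$. Let $\mathcal A_1$ consist of moderate affine functions of boundedly many uniform coordinates. Each $\mathcal A_j$ contains the moderate polynomials of degree less than $j$.

**Lemma B.2.** *Let $\deg p\le j$ and $\|p^{[j]}\|=1$. Let $|I|$ be bounded and let $\epsilon$ be a fixed positive power of $h$. If $\{|Dp|\le\epsilon\}$ is substantial, then $p^{[j]}\in\mathcal A_j+O(\epsilon^{1/4})$.*

*Proof. Step 1: Weyl differencing.* Choose $\sigma=2^{-\ell}\asymp\epsilon^{1/(5j)}$. We write

$$X=X^0+\sigma(U_1+\dots+U_j)$$

with independent summands, each having independent coordinates. In a Gaussian coordinate, the $U_a$ are standard Gaussian and $X^0$ is Gaussian with variance $1-j\sigma^2$. A uniform coordinate equals $\sum_{t\ge1}2^{-t}\varepsilon_t$ with independent signs. There $X^0$ consists of the first $\ell$ terms, and $U_a=\sum_{t\ge1,\ t\equiv a\ ({\rm mod}\ j)}2^{-t}\varepsilon_{\ell+t}$.

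Let $S$ be the set of uniform coordinates whose first $\ell$ signs agree. It is determined by $X^0$ and contains each coordinate independently with probability at most $2\sigma$. Outside $S$ we have $v_i\ge\sigma$. So, on a substantial event, the part of $\nabla p(X)$ outside $S\cup I$ has norm at most $\epsilon\sigma^{-1/2}$.

Take independent copies $U'_a$. By $j$ applications of the Cauchy–Schwarz inequality, this bound holds simultaneously for all $2^j$ choices between $U_a$ and $U_a'$, with the same $X^0$, on a substantial event. Put $\xi_a=U_a-U'_a$ and

$$\mathcal T(y_1,\dots,y_j)=\nabla^jp\,[y_1,\dots,y_j].$$

Differencing $\nabla p$ in every index except $a$ gives $\sigma^{j-1}\nabla_{y_a}\mathcal T(\xi)$. Hence, on a substantial event, $\nabla\mathcal T(\xi)$ has norm at most $t_0=C\epsilon\sigma^{-j}$ once the coordinates in $S\cup I$ are deleted from each of its $j$ blocks. The set $S$ is independent of $\xi$.

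*Step 2: removing $S$.* For a substantial set of values of $\xi$, the last event has conditional probability at least $h^N$, with $N$ fixed. Fix such a value. For $i\notin I$, let $z_i$ be the norm of the $i$th entries of the $j$ blocks. Sort the $z_i$ in decreasing order and deal them cyclically into $R$ groups. Let $\Delta^2$ be the sum of all but the $R$ largest $z_i^2$. Each group has squared norm at least $\Delta^2/R$.

If $\Delta^2>2Rt_0^2$, then $S$ must delete more than half the squared norm of every group. By Markov's inequality and independence, this has probability at most $(4\sigma)^R$, which is less than $h^N$ for a large fixed $R$. So $\Delta=O(t_0)$. Thus, on a substantial event, $\nabla\mathcal T(\xi)$ is within $O(t_0)$ of a vector with boundedly many nonzero entries.

If $j=1$, then $\nabla\mathcal T=\nabla p$ is constant, and its Gaussian part has norm at most $\epsilon$. The lemma follows in this case.

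*Step 3: passing to Gaussian variables.* Let $j\ge2$. Confining a non-Gaussian coordinate of $U_a$ to an interval of length $2\sigma$ determines at least $\ell/j-O(1)$ of its signs. So every coordinate of $\xi_a$ lies in any such interval with probability $O(\sigma^{1/j})$.

Replace $\xi_1,\dots,\xi_j$, one at a time, by independent standard Gaussian vectors $Y_1,\dots,Y_j$. At step $a$, condition on the other arguments. Block $a$ of $\nabla\mathcal T$ is then constant, and the other blocks have the form $T\xi_a$. We have $\mathbb E|T|^2=O(1)$ by (P3). So, after increasing $N$, there is a substantial set of values of the other arguments for which $|T|\le h^{-N}$ and the current event has conditional probability at least $h^N$. Apply Lemma B.1 for these values.

On a new substantial event, all blocks other than $a$ are small, with the threshold multiplied by $O(1/\sigma)$. Block $a$ remains nearly sparse, or small if it was small before. Since $j\ge2$, every block is treated at least once. Therefore

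$$|\nabla\mathcal T(Y)|=O(\epsilon\sigma^{-2j})=O(\epsilon^{3/5})$$

on a substantial event.

*Step 4: conclusion.* We have $\|\mathcal T\|=|\nabla^jp|\asymp1$. Apply (K) to $\mathcal T/\|\mathcal T\|$ with $\epsilon^{1/2}$ in place of $\epsilon$, and balance the norms in each pair. By (P3), we obtain moderate $a_i,b_i$ with $|\nabla^j(\mathcal T-\sum a_ib_i)|=O(\epsilon^{1/4})$.

Restriction to $y_1=\dots=y_j$ increases the norms of derivative tensors by a bounded factor. It turns $\mathcal T$ into $j!$ times the leading form of $p$. Let $\bar a_i\in\mathcal H_{\deg a_i}$ have the same homogeneous part of degree $\deg a_i$ as the restriction of $a_i$, and define $\bar b_i$ likewise. By (P3), these are moderate and $\|(j!\,p-\sum\bar a_i\bar b_i)^{[j]}\|=O(\epsilon^{1/4})$. Finally, $(\sum\bar a_i\bar b_i)^{[j]}$ belongs to $\mathcal A_j$, because it differs from the sum by a moderate polynomial of lower degree. □

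### APPENDIX B.3 Nondegenerate Features

For purely Gaussian variables, decompositions of the following kind are due to Kane [13]; see also [10].

**Proposition B.3.** *Let $P$ be a moderate tuple of boundedly many polynomials of degree at most $k$, and fix $\delta,A>0$. Along a subsequence, there exist a set $I$ of boundedly many uniform coordinates, a tuple $Z$ of boundedly many polynomials of norm one and degree at most $k$, and a polynomial map $H$ of bounded degree such that*

$$\|P-H(X_I,Z)\|=O(h^A),\qquad\Pr\Big(\inf_{|c|=1}|D(c\cdot Z)|<h^\delta\Big)\le h^A.\tag{B.1}$$

*Proof.* Put $\tau_j=h^{\delta3^{j-k-1}}$, so that $\tau_{j+1}=\tau_j^3$ and $\tau_{k+1}=h^\delta$. Call an orthonormal tuple in $\mathcal H_j$ *irreducible* if no unit linear combination lies in $\mathcal A_j+O(\tau_j^{1/4})$ along any subsequence.

We first show that any moderate tuple $F$ of bounded length and degree at most $j$ can be written, along a subsequence, as

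$$F=BZ^{(j)}+F_0+O(h^A).\tag{B.2}$$

Here $B$ is a moderate matrix, $F_0$ has entries in $\mathcal A_j$, and $Z^{(j)}$ is an irreducible tuple in $\mathcal H_j$.

Representations with $Z^{(j)}$ merely orthonormal exist, by taking a basis for the span of the entries of $F^{[j]}$. Choose one whose length $m$ is least over all subsequences. If $m=0$, we are done. Otherwise, in every representation of length $m$, the least singular value of $B$ is eventually at least $h^A$. If it were not, we could rotate the tuple and drop an entry. So $\det(B^\top B)\ge h^{2Am}$.

If the tuple is not irreducible, pass to a subsequence and rotate it so that $Z_1\in\mathcal A_j+E$, with $E\in\mathcal H_j$ and $\|E\|=O(\tau_j^{1/4})$. Write $E=\theta Z'_1+\sum_{i\ge2}\theta_iZ_i$, where $Z_1'\in\mathcal H_j$ is a unit vector orthogonal to $Z_2,\dots,Z_m$. Substitution gives a representation of length $m$ in which $\det(B^\top B)$ is multiplied by $\theta^2=O(\tau_j^{1/2})$. The initial determinant is moderate, so this can be repeated only finitely often. This proves (B.2).

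Apply (B.2) to $P$ with $j=k$. The factors occurring in $F_0$ form a moderate tuple of degree at most $k-1$. Decompose them by induction, with an accuracy exponent so large that substituting into $F_0$ costs $O(h^A)$. This is possible by (P1) and Hölder's inequality. At $j=1$, the term $F_0$ supplies the set $I$. We obtain the first part of (B.1), with $Z=(Z^{(1)},\dots,Z^{(k)})$ and every block irreducible.

Suppose that the second part fails along a subsequence. The event $|DZ|>\tau_1^{-1/2}$ is negligible by (P1) and (P2). An $h^{2\delta}$-net of the unit sphere has moderate size. So there is a deterministic unit vector $c$ for which

$$|D(c\cdot Z)|\le2h^\delta\quad\text{and}\quad|DZ|\le\tau_1^{-1/2}$$

hold on a substantial event. Let $j$ be the largest index with $|c^{(j)}|\ge\tau_j$, which we may take to be constant along the sequence. Put $p=|c^{(j)}|^{-1}\sum_{i\le j}c^{(i)}\cdot Z^{(i)}$. On that event,

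$$|Dp|\le C\tau_{j+1}\tau_1^{-1/2}/\tau_j\le C\tau_j^{3/2}\le\tau_j.$$

Lemma B.2 now contradicts the irreducibility of $Z^{(j)}$. □

## APPENDIX C. PROOFS OF DIMENSION-FREE REGULARITY RESULTS

### APPENDIX C.1 The Law of the Features

**Lemma C.1.** *Let $W=(X_I,Z)\in\mathbb R^m$, $m\ge1$, be given by Proposition B.3, and put $\mathcal B=[-1,1]^{|I|}\times[-h^{-\delta},h^{-\delta}]^{m-|I|}$. For every 1-Lipschitz $f:\mathbb R^n\to[1,2]$ there is $\phi>0$ on $\mathcal B$ such that $\log\phi$ is $O(h^{-6\delta})$-Lipschitz and*

$$\sup_E\Big|\mathbb E[f;\,W\in E]-\int_{E\cap\mathcal B}\phi\Big|=O(h^A).$$

*The supremum is over Borel sets, and the constants do not depend on $f$.*

*Proof.* We use Malliavin's integration by parts with a cutoff. Let $\Sigma=(DZ_a\cdot DZ_b)_{a,b}$ have least eigenvalue $e$. Set

$$\chi=\min\{1,(2h^{-2\delta}e-1)_+\},\qquad F=f\chi^\beta,$$

where $\beta>m$ is a large fixed integer. If $Z$ is empty, take $\chi=1$. By (B.1), replacing $f$ by $F$ costs $O(h^A)$.

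Let $\mathcal O=(-1,1)^{|I|}\times\mathbb R^{m-|I|}$ and $\psi\in C_c^\infty(\mathcal O)$. Where $\chi>0$, the chain rule gives $(\partial_{z_b}\psi)(W)=\sum_a(\Sigma^{-1})_{ab}\,DZ_a\cdot D[\psi(W)]$. Therefore

$$\mathbb E[(\partial_{z_b}\psi)(W)F]=\mathbb E[\psi(W)R_b(F)],$$

where

$$R_b(F)=-\sum_a\Big((\Sigma^{-1})_{ab}F\,\mathcal LZ_a+DZ_a\cdot D\big[(\Sigma^{-1})_{ab}F\big]\Big).$$

For $i\in I$, ordinary integration by parts, followed by this identity, gives

$$\mathbb E[(\partial_{x_i}\psi)(W)F]=-\mathbb E\Big[\psi(W)\Big(\partial_iF+\sum_bR_b(F\partial_iZ_b)\Big)\Big].$$

On $\{\chi>0\}$ we have $|\Sigma^{-1}|=O(h^{-2\delta})$, and $e$ is a Lipschitz function of $\Sigma$. By (P1) and (P2), each factor multiplying $\psi(W)$ is therefore at most $h^{-4\delta}\chi^{\beta-1}\Theta$ in absolute value, where every moment of $\Theta$ is bounded.

It follows that the distributional derivatives on $\mathcal O$ of the measure $\varrho(E)=\mathbb E[F;W\in E]$ are absolutely continuous with respect to $\varrho$. By the conditional Jensen inequality, the $\beta$th powers of their densities have $\varrho$-integral at most

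$$\mathbb E\big[(h^{-4\delta}\chi^{\beta-1}\Theta)^\beta F^{1-\beta};\,F>0\big]\le h^{-4\delta\beta}\,\mathbb E\Theta^\beta.$$

Thus $\varrho$ has a Lebesgue density $u^\beta$ with $\|u\|_{W^{1,\beta}(\mathcal O)}=O(h^{-4\delta})$. By Morrey's inequality, $u$ is Hölder continuous with exponent $1-m/\beta$ and constant $O(h^{-4\delta})$.

The function $\tilde u(w)=\inf_{w'}\{u(w')+h^{-5\delta}|w-w'|\}$ is $h^{-5\delta}$-Lipschitz. For large $\beta$,

$$0\le u-\tilde u\le\sup_{t\ge0}\big(Ch^{-4\delta}t^{1-m/\beta}-h^{-5\delta}t\big)\le h^{-5\delta}(Ch^\delta)^{\beta/m}\le h^{A+\delta}.$$

Put $\phi=\max(\tilde u,h^\delta)^\beta$. Its logarithm is $\beta h^{-6\delta}$-Lipschitz. Where $u\ge2h^\delta$, we have $\phi=(1+O(h^A))u^\beta$. Elsewhere both functions are at most $(2h^\delta)^\beta$, which integrates to $O(h^A)$ over $\mathcal B$ for large $\beta$. Finally, the event $W\notin\mathcal B$ is negligible. □

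### APPENDIX C.2 Weighted Integrals over Level Sets

**Lemma C.2.** *Fix $\delta,A>0$, and let $\bar Q:[0,1]^m\to\mathbb R^d$ range over a subanalytic family. For $\eta>0$, let $\ell_q$ be Lebesgue measure restricted to $\bar Q^{-1}(q+[0,\eta)^d)$. For $1\le L\le1/h$ there is $\Omega\ge0$ with $\int_{\mathcal D_1}\Omega\le CLh^{1-2\delta}$ such that*

$$|\ell_q(\phi)-\ell_{q'}(\phi)|\le\Omega(q)\big(\ell_q(\phi)+\ell_{q'}(\phi)+h^A\big)\tag{C.1}$$

*whenever $|q'-q|_\infty\le4h$, $\log\phi$ is $L$-Lipschitz and $\int\phi\le3$. The function $\Omega$ is independent of $\phi$, and $C$ depends only on $\delta$, $A$ and the family.*

*Proof.* Extend $\phi$ to $\mathbb R^m$ by repeated reflection. Fix an integer $\beta\ge(A+m)/\delta$. Let $\sigma_i=2^{-i}/L$ for $0\le i\le i_*$, where $h/2<\sigma_{i_*}\le h$. Let $\Psi_i(w)=c\,\sigma_i^{-m}(1-|w|/\sigma_i)_+^\beta$ have integral one. Then $|\Psi_i*\phi-\phi|\le CL\sigma_i\phi$. Telescoping with

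$$\Psi_{i+1}*\Psi_{i+1}-\Psi_i*\Psi_i=(\Psi_{i+1}+\Psi_i)*(\Psi_{i+1}-\Psi_i),$$

and using $L\sigma_0=1$, gives

$$\phi=\sum_{i=0}^{i_*}\Psi_i*a_i+b,\qquad|a_i|\le CL\sigma_i\phi,\qquad|b|\le CLh\,\phi.$$

For $z\in[-1,2]^m$, put

$$u_i(q,z)=\big\|(1-|\cdot-z|/\sigma_i)_+\big\|_{L^\beta(\ell_q)}.$$

The function $\sigma_iu_i$ takes values in $[0,1]$ and is 1-Lipschitz in $z$ by Minkowski's inequality. By (O2), it belongs to one definable family, with $\sigma_i$ and $\eta$ among the parameters. Let $\omega_i$ be the function that Lemma A.2 associates with it.

For $x,y\ge0$, considering whether $\max(x,y)\ge h^\delta$ shows that

$$|x^\beta-y^\beta|\le\beta h^{-\delta}|x-y|\,(x^\beta+y^\beta+h^{\delta\beta}).$$

We have $\ell_q(\Psi_i*a_i)=c\,\sigma_i^{-m}\int a_i(z)u_i(q,z)^\beta\,dz$ and $|u_i(q,z)-u_i(q',z)|\le\omega_i(q)/\sigma_i$. The factor $1/\sigma_i$ cancels against the bound on $a_i$, so

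$$|(\ell_q-\ell_{q'})(\Psi_i*a_i)|\le CLh^{-\delta}\omega_i(q)\big[(\ell_q+\ell_{q'})(\Psi_i*\phi)+h^{\delta\beta-m}\big].$$

Since $\Psi_i*\phi\le C\phi$, inequality (C.1) holds with $\Omega=CL(h+h^{-\delta}\sum_i\omega_i)$. There are $O(\log(2/h))$ functions $\omega_i$, each with integral $O(h)$. □

### APPENDIX C.3 Proof of Theorem 2: Dimension-Free Regularity

If the theorem fails, there is a sequence of models and widths with $V_h/h^\alpha\to\infty$. Since $V_h\le3^d$, we have $h\to0$. We show that $V_h=O(h^\alpha)$ along a subsequence.

In part 1, let $G$ be the identity. Some cell is heavy, so $\Pr(|P|\le2\sqrt d)\ge h^{2d}$, and (P1) shows that $P$ is moderate. In part 2, $P$ is moderate by hypothesis.

Put $\delta=(1-\alpha)/10$ and $\eta=h/\lceil1/h\rceil\asymp h^2$. For small $t>0$, consider the largest $\varepsilon\le1$ such that $|G(a)-G(b)|\le t$ whenever $|a|\le1/t$ and $|a-b|\le\varepsilon$. This is a positive subanalytic function of $t$, so it exceeds a power of $t$ by (O3). Apply Proposition B.3 with a sufficiently large $A\ge2d+1$. Chebyshev's inequality, applied to $P$ and to $P-H(W)$, gives

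$$\Pr\big(|Q-G(H(W))|\ge\eta\big)=O(h^{2d+1}).\tag{C.2}$$

If $W$ is empty, at most $2^d$ cells are heavy, so $V_h\le(2h)^d$ and we are done.

Otherwise, identify $\mathcal B$ affinely with $[0,1]^m$. Then $G\circ H$ becomes a member $\bar Q$ of a fixed subanalytic family, parametrized by the coefficients of a polynomial of bounded degree. For each 1-Lipschitz $f$ with values in $[1,2]$, the density from Lemma C.1 becomes a density $\phi_f$ of mass at most $3$. Its logarithm is $L$-Lipschitz with $L=h^{-8\delta}$. Lemma C.2, with $3d+1$ in place of $A$, provides one function $\Omega$ for all such $f$, and

$$\int_{\mathcal D_1}\Omega=O(h^{1-10\delta})=O(h^\alpha).$$

Let $J$ be heavy and let $q\in J$ satisfy $\Omega(q)\le1/2$. By (C.1),

$$\ell_{q'}(\phi_f)=(1+O(\Omega(q)))\,\ell_q(\phi_f)+O(h^{3d+1})\qquad\text{for }|q'-q|_\infty\le4h.$$

The cells $J$ and $J^+$ are unions of $(h/\eta)^d$ and $(2h/\eta)^d$ cubes of side $\eta$. Adding or removing one boundary layer changes these counts by a factor $1+O(h)$. Put $c_f=(h/\eta)^d\ell_q(\phi_f)$. By (C.2) and Lemma C.1, both $\mathbb E[f;Q\in J]$ and $2^{-d}\,\mathbb E[f;Q\in J^+]$ equal

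$$\big(1+O(\Omega(q)+h)\big)\,c_f+O(h^{2d+1}).$$

Both quantities are at least $2^{-d}h^{2d}$, so the additive error is a relative error $O(h)$. Divide by the same relations for $f=1$. When $\Omega(q)$ is below a small constant, this gives

$$d_{\mathcal W}(\mathbb P_J,\mathbb P_{J^+})\le C(\Omega(q)+h).$$

For larger $\Omega(q)$ the inequality is trivial. Integrating over $q\in J$ and summing over the heavy cells yields $V_h=O(h^\alpha)$, a contradiction. □

## APPENDIX D. PROOFS OF STABILITY AND CONVERGENCE RESULTS

Fix $f\in\mathcal F$. Write $g(q)=\mathbb P_q(f)$ and $g_J=\mathbb P_J(f)$, with $g_J=0$ if $p_J=0$. For a grid $\mathcal J$, let $g_{\mathcal J}$ be the function equal to $g_J$ on each cell $J$.

### APPENDIX D.1 The Binning Error

**Lemma D.1.** *Under Assumption 1, every grid of width $h\le1$ satisfies $\int|g-g_{\mathcal J}|\,d\mathbb P_{\rm obs}\le CMKh^\alpha$.*

*Proof.* Let $\mathcal J_i$ be the refinement of width $h_i=2^{-i}h$. By martingale convergence, $g_{\mathcal J_i}\to g$ almost everywhere for $\mathbb P_{\rm pred}$. At most $(3/h_i)^d$ cells meet $\mathcal D_0$, and $\mathbb P_{\rm obs}(J)\le M\min(h_i^d,p_J)$. Separating the heavy cells from the others gives

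$$\int|g_{\mathcal J_i}-g_{\mathcal J_{i-1}}|\,d\mathbb P_{\rm obs}\le MKh_i^\alpha+3^dMh_i^d.$$

Sum over $i\ge1$. □

### APPENDIX D.2 Proof of Theorem 3: Predicted and Joint Stability

Use tildes for the quantities computed from $\widetilde\Pi$. For a fixed grid, the error in the mean of $f$ is

$$\sum_J(\widetilde{\mathbb P}_{\rm obs}-\mathbb P_{\rm obs})(J)\,\tilde g_J+\sum_J\mathbb P_{\rm obs}(J)(\tilde g_J-g_J)+\int(g_{\mathcal J}-g)\,d\mathbb P_{\rm obs}.$$

A random grid separates $q$ from $\tilde q$ with probability at most $\sqrt d\min(1,|q-\tilde q|)/h$. An optimal coupling of the observed measures therefore bounds the average of the first term by $C\epsilon/h$. For the second term,

$$\mathbb P_{\rm obs}(J)|\tilde g_J-g_J|\le M\big(|\tilde p_J\tilde g_J-p_Jg_J|+|\tilde p_J-p_J|\big).$$

Under an optimal coupling of $\Pi$ and $\widetilde\Pi$, the sum of the right side over $J$ is at most

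$$M\,\mathbb E|f(\lambda)-f(\tilde\lambda)|+4M\Pr(q\text{ and }\tilde q\text{ lie in different cells}).$$

Its average over grids is at most $CM\epsilon/h$. With Lemma D.1, the total error is at most $CM\epsilon/h+CMKh^\alpha$. Take $h=\epsilon^{1/(1+\alpha)}$. □

### APPENDIX D.3 Proof of Theorem 4: Observed Stability

Let $\theta$ be a smooth probability density supported in $(0,1)^d$, and define

$$\bar g(q)=\int h^{-d}\,\theta\Big(\frac{q-a}h\Big)\,g_{a+[0,h)^d}\,da.$$

Its derivatives of order at most $s$ are bounded by $Ch^{-s}$. Moreover, $|\bar g-g|$ is at most $\|\theta\|_\infty$ times the average of $|g_{\mathcal J}-g|$ over grids of width $h$. Applying Lemma D.1 to both observed measures gives

$$|\mathbb P^A_{\rm up}(f)-\mathbb P^B_{\rm up}(f)|\le CMKh^\alpha+Ch^{-s}d_s(\mathbb P^A_{\rm obs},\mathbb P^B_{\rm obs}).$$

Take $h=\min(1,d_s^{1/(\alpha+s)})$. □

### APPENDIX D.4 Proof of Theorem 5: Rate of Convergence from Samples

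We may assume $N\ge2$. Given the model runs, $\widehat{\mathbb P}_{\rm up}(\Phi)$ has variance at most $1/N'$ and mean

$$\Gamma=\sum_i\mathbb P_{\rm obs}(w_i)\,\Phi(\lambda^{(i)}).$$

It remains to bound the variance and the bias of $\Gamma$.

*Variance.* Removing run $i$ changes $\Gamma$ by at most $\mathbb P_{\rm obs}(w_i)\le M\mathbb P_{\rm pred}(w_i)$. Let $y,y'\sim\mathbb P_{\rm pred}$ be independent of each other and of the runs. The Efron–Stein inequality gives

$$\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le M^2\,\mathbb E\sum_iw_i(y)w_i(y')\le2M^2\,\mathbb E\frac{\mathbf 1\{y'\in J(y)\}}{c(y)}.$$

The second inequality holds because $J(y)$ and $J(y')$ are nested or disjoint. Append $y'$ as an additional simulated output. If $y'\in J(y)$, its weight for $y$ is at least $1/(2c(y))$. By exchangeability, its expected weight is $1/(N+1)$. So the variance is at most $4M^2/N$.

*Bias.* By duality it suffices to treat $\Phi=f\in\mathcal F$. For $\mathbb P_{\rm obs}$-almost every $y$, let $\mathbb R^d=J_0\supset J_1\supset\cdots$ be the dyadic cells containing $y$. Write $p_i=p_{J_i}$, $g_i=g_{J_i}$ and $e_i=(1-p_i)^N$. Then $g_i\to g(y)$, and $J(y)=J_i$ with probability $e_{i+1}-e_i$. On that event, the matched runs have law $\mathbb P_{J_i\setminus J_{i+1}}$, under which $f$ has mean

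$$g_i+\frac{p_{i+1}}{p_i-p_{i+1}}(g_i-g_{i+1}).$$

We have $e_{i+1}-e_i\le N(1-p_{i+1})^{N-1}(p_i-p_{i+1})$. Telescoping $g_i-g(y)$ therefore bounds the bias at $y$ by $\sum_ib(p_{i+1})|g_{i+1}-g_i|$, where

$$b(p)=(1-p)^N+Np(1-p)^{N-1}\le\min\{1,2/(Np)\}.$$

Integrate over $y$. The cell $\mathcal D_0$ contributes at most $2M/N$. A cell of width $h\le1/2$ satisfies $\mathbb P_{\rm obs}(J)\,b(p_J)\le M\min(h^d,p_J,2/N)$. The heavy cells and the remaining cells of that width together contribute at most

$$MKh^\alpha\min\Big\{1,\frac2{Nh^d}\Big\}+M\min\Big\{h^d,\frac2{Nh^d}\Big\}.$$

Summing over dyadic $h$ gives $CMK(N^{-\alpha/d}+N^{-1/2})$. When $\alpha=d=1$, the first sum is of order $N^{-1}\log N$ and is absorbed by the second term. □
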